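\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cutgrad}{\textsc{CutGrad}}
\newcommand{\cutgradL}{\textsc{CutGrad+L}}
\newcommand{\metagrad}{\textsc{MetaGrad}}

\title{Beyond Lipschitz Adaptivity with Infrequent Cuts\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz adaptive methods do not have to be told the Lipschitz constant $G$, but they still pay for it. On a non-smooth convex problem with diameter $D$ and gradient noise of variance $\sigma^2$, stochastic gradient descent has error $(G+\sigma)D/\sqrt T$ after $T$ queries. Cutting-plane methods depend on $G$ only logarithmically, but their known guarantees multiply the noise by $\sqrt d$ in dimension $d$. We show that both costs can be avoided at once. Our method reaches error $\epsilon$ with $O(\sigma^2D^2/\epsilon^2+d(1+\sigma D/\epsilon)\ln(2GD/\epsilon))$ queries, which improves on both approaches by up to a factor $d$. A scale-free version, which knows neither $G$ nor $\sigma$, attains the optimal dimension-free rate $\sigma D/\sqrt T$ after a burn-in of $\tilde O(d^2)$ queries. It also adapts to heavy-tailed noise of infinite variance. We complement this with a lower bound of order $d(\sigma D/\epsilon)^{1/4}/\ln d$ in high dimension. Hence the costs of noise and non-smoothness do not simply add up: $\tilde O(\sigma^2D^2/\epsilon^2+d)$ queries are not enough, which answers an open question in the negative.
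\end{abstract}

\section{Introduction}

We study \emph{stochastic convex optimization} of a possibly non-smooth function $f$ over a convex domain of diameter $D$ in $\R^d$. A learner queries $T$ points in sequence. At each point it observes a subgradient of $f$, of norm at most $G$, plus zero-mean noise of variance at most $\sigma^2$. The typical example is online convex optimization (OCO) with independent, identically distributed losses, where $f$ is the expected loss.

Two families of methods are available, with the following errors:
\begin{align}
\text{Gradient descent:}&\quad O\Big(\frac{(G+\sigma)D}{\sqrt T}\Big),\label{eq:sgd}\\
\text{Cutting planes:}&\quad \tilde O\Big(\sigma D\sqrt{\frac dT}\Big)\quad\text{once $T=\tilde\Omega(d)$.}\label{eq:cp}
\end{align}
Here a tilde hides factors that are polylogarithmic in the parameters, including $G/\sigma$. The first bound is classical \citep{NY83}. The second comes from running a cutting-plane method on mini-batches \citep{SZ23,MOSZ25}. The noise alone forces an error of order $\sigma D/\sqrt T$. So when $G\gg\sigma$, even the better of the two guarantees exceeds this lower bound by a factor $\min\{G/\sigma,\sqrt d\}$, however large $T$ is.

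Adaptive online learning meets the same obstacle. \citet{MKvE19} removed $G$ from the \emph{input} of the \metagrad{} algorithm of \citet{vEK16}. For bounded noise, their regret bound translates into an error of order $\sigma D\sqrt{d\ln T/T}+(G+\sigma)Dd\ln T/T$. The Lipschitz constant has left the leading term, but the dimension has again taken its place. They conclude by asking when large Lipschitz constants that occur only rarely can be exploited, and suggest that the quadratic term in their surrogate loss may have to be replaced. On the optimization side, \citet{MOSZ25} ask whether the costs of noise and non-smoothness simply add up, so that $\tilde O(\sigma^2D^2/\epsilon^2+d)$ queries would suffice for error $\epsilon$.

\paragraph{Main Contributions.}
We show that $G$ can be removed from the leading term of the \emph{guarantee} without bringing in the dimension. Our algorithm, \cutgrad{}, reaches error $\epsilon$ with
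\begin{equation}\label{eq:main}
O\Big(\frac{\sigma^2D^2}{\epsilon^2}+d\Big(1+\frac{\sigma D}{\epsilon}\Big)\ln\frac{2GD}{\epsilon}\Big)
\end{equation}
queries (Corollary~\ref{cor:tuned}). For $\sigma=0$ this is the complexity of the centre-of-gravity method. For $\sigma D/\epsilon\ge d\ln(2GD/\epsilon)$ it is $O(\sigma^2D^2/\epsilon^2)$, which is optimal up to a universal constant.

The idea is to \emph{make} steep gradients rare. We replace the quadratic surrogate term by a one-sided penalty, called a cut, which is applied only in a few randomly chosen rounds. A volume argument limits the number of cuts, so each of them can be computed from a large batch.

A scale-free version, \cutgradL{}, takes only the domain and $T$ as input. If the noise has $p$-th moment at most $\sigma^p$ for any $p\in(1,2]$, then its expected error is
\begin{equation}\label{eq:free}
O\Big(\frac{\sigma D}{T^{1-1/p}}+GD\,2^{-(T/d^2)^{1/5}}\Big)
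\end{equation}
(Theorem~\ref{thm:free}). Thus, after a burn-in of $\tilde O(d^2)$ queries, it is optimal for all noise levels and tail indices simultaneously. In the online protocol, \cutgrad{} has pseudo-regret $O(\sigma D\sqrt T+GDd^2\ln^5T)$ (Corollary~\ref{cor:regret}).

Our second main result is that a product of $d$ and a power of $\sigma D/\epsilon$, as in \eqref{eq:main}, is unavoidable. Every algorithm has error $\Omega(\sigma D(d/(T\ln d))^4)$ for $T$ between $d$ and roughly $d^{5/4}$ (Theorem~\ref{thm:lower}). This rules out the additive complexity, and shows that a burn-in of $\tilde\Omega(d^{8/7})$ is necessary. We do not determine the exact exponent of the burn-in between $8/7$ and $2$.

\paragraph{Related Work.}
The closest work is that of \citet{MOSZ25}. They obtain an additive complexity for isotropic noise, meaning noise that is of size $\sigma/\sqrt d$ in every direction with high probability. Under a bound on the variance alone their complexity is $\tilde O(d\sigma^2D^2/\epsilon^2+d)$. For smooth $f$, it is well known that the leading term can be made to depend on $\sigma$ only \citep{Lan12,Sachs22}. For non-smooth $f$ with heavy-tailed noise, the refined rates of \citet{Das24} and \citet{Liu25} retain the term $GD/\sqrt T$. \citet{Moulin25} address the question of \citet{MKvE19} for prediction with expert advice. With exact subgradients, \citet{Cai26} bound the total suboptimality of all queries by $O(dGD)$; see \citet{Sakaue26} for related small-loss regret bounds.

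Our upper bound combines several known tools. Exponential weights with a Gaussian prior reproduces gradient descent \citep{vdH18}. Cutting at the mean of a log-concave distribution is the centre-of-gravity method \citep{Levin65,Newman65}, and soft cuts that preserve log-concavity were used for contextual search by \citet{PLPS22}. We decrease the learning rate in the manner of \citet{dR14}. The new ingredient is the rule that decides when to cut, which lets the cuts pay for the variance of the gradient steps.

Our lower bound takes the maximum of the chain function of \citet{Nem94} and a random-matrix penalty, as \citet{MSSV22} do to prove memory lower bounds. In our construction the learner has unlimited memory, and it is the noise that keeps the matrix hidden.

\paragraph{Outline.}
Section~\ref{sec:upper} develops \cutgrad{}, first with an initial scale as input and then without. Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

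\paragraph{Problem Setting and Notation.}
The domain $\U\subset\R^d$ is compact and convex, has non-empty interior and Euclidean diameter $D$, and contains $0$. The function $f:\U\to\R$ is convex with minimizer $u^*$, and $\err(x)=f(x)-f(u^*)$ is the \emph{error} of $x$. A query at $x$ returns a fresh draw $g$ from a distribution that depends only on $x$. Its mean $a(x)$ is a subgradient of $f$ at $x$, and
\[
\|a(x)\|\le G,\qquad \E\|g-a(x)\|^p\le\sigma^p\qquad\text{for all }x\in\U,
\]
where $p\in(1,2]$. We write $(s)_+=\max\{s,0\}$. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants only. We count queries, and allow the learner to compute integrals over $\U$ exactly.

\section{An Adaptive Method for Stochastic Convex Optimization}\label{sec:upper}

In this section we present \cutgrad{} and its scale-free version. The proofs can be found in Appendix~\ref{app:upper}.

\subsection{Tilts and Cuts}

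Fix $M\ge1$, and let $\pi$ be the prior on $\U$ with density proportional to $e^{-M\|u\|^2/(2D^2)}$. We work with distributions $P(du)\propto e^{F(u)}\pi(du)$, where $F$ is concave and continuous. If $x$ is the mean of $P$, then the \emph{width} of $P$ along $v\in\R^d$ is
\[
w(v)=\E_{u\sim P}|\ip{v}{u-x}|.
\]
This is a norm in $v$. We update $P$ in two ways. A \emph{tilt} multiplies the density by $e^{-\ip{v}{u-x}}$, and corresponds to a gradient step. A \emph{cut} multiplies it by $e^{-(\ip{v}{u-x})_+}$, and is a soft centre-of-gravity step. Their effects on the total mass are as follows.

\begin{lemma}\label{lem:width}
Let $X=\ip{v}{u-x}$ with $u\sim P$. Then:
\begin{enumerate}
\item[(i)] $w(v)\le D\|v\|/\sqrt M$ and $\ln\E e^{X}\le\min\{D^2\|v\|^2/(2M),\,D\|v\|\}$;
\item[(ii)] if $w(v)\le1/3$, then $\ln\E e^{X}\le4w(v)^2$;
\item[(iii)] if $w(v)\ge1$, then $\ln\E e^{-X_+}\le-1/5$.
\end{enumerate}
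\end{lemma}

We will use (i) for the noise, where it gives a dimension-free bound. The gradient itself may have a huge Euclidean norm, so for it we use (ii). By (iii), whenever this cost is large, a cut can win back a constant.

\subsection{The \cutgrad{} Algorithm}

The quadratic term in \metagrad{} narrows the distribution along every observed gradient. This is what weakens the dependence on $G$. However, it also penalizes the minimizer for the noise in every round. Algorithm~\ref{alg:cutgrad} narrows the distribution only occasionally, with a probability proportional to the cost in Lemma~\ref{lem:width}(ii). It uses two learning rates: $\eta_t$ for tilts and $\rho\eta_t$ for cuts. The decision to cut is based on a separate gradient, so that tilts remain unbiased and need no clipping.

\begin{algorithm}[htb]
\caption{\cutgrad{}}\label{alg:cutgrad}
\begin{algorithmic}[1]
\REQUIRE Positive integers $S$ (rounds), $K$ (cuts), $n$ (batch size), $b$ (precision); initial scale $B>0$.
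\STATE Set $M=2db$, \ $\rho=\sqrt{640\,S/M}$, \ $H_0\equiv0$ \ and \ $B_1=B$.
\FOR{$t=1,\dots,S$}
\STATE Let $\eta_t=M/B_t$ and $P_t(du)\propto e^{\eta_tH_{t-1}(u)}\pi(du)$, with mean $x_t$ and width $w_t$.
\STATE Query $x_t$ twice, obtaining $g_t$ and $g_t'$.
\STATE Draw $I_t\in\{0,1\}$, equal to $1$ with probability $q_t=\min\{1,\,80\,\eta_t^2w_t(g_t')^2\}$.
\STATE If $I_t=0$, \emph{tilt}: set $H_t(u)=H_{t-1}(u)-\ip{g_t}{u-x_t}$.
\STATE If $I_t=1$, \emph{cut}: let $\bar g_t$ be the average of $n$ further queries at $x_t$, and set\\ $H_t(u)=H_{t-1}(u)-\rho\,(\ip{\bar g_t}{u-x_t})_+$.
\STATE Set $B_{t+1}=\sqrt{B_t^2+D^2\|g_t-g_t'\|^2}+I_tB_t/(25M)$.
\STATE If $K$ cuts have been made, \emph{abort}.
\ENDFOR
\STATE Return the average of the points $x_t$ with $I_t=0$ (or $0$ if there are none).
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $2S+Kn$ queries. Let $\tau\le S$ be its last round. Each cut multiplies the scale by at least $1+1/(25M)\ge e^{1/(26M)}$, so
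\begin{equation}\label{eq:abort}
B_{\tau+1}\ge B\,e^{K/(26M)}\qquad\text{whenever the algorithm aborts.}
\end{equation}
The analysis is based on the potential
\[
\Phi_t=\frac1{\eta_{t+1}}\ln\E_{u\sim\pi}\big[e^{\eta_{t+1}H_t(u)}\big],\qquad \eta_{t+1}=\frac{M}{B_{t+1}}.
\]
The noise enters through two quantities,
\[
V=D\,\E\sqrt{\sum_{t\le\tau}\|g_t-g_t'\|^2}
\qquad\text{and}\qquad
Z=\rho D\,\E\sum_{t\le\tau:\,I_t=1}\|\bar g_t-a(x_t)\|.
\]
We first bound the potential from above. This bound does not involve the size of the subgradients at all.

\begin{lemma}\label{lem:small}
\cutgrad{} satisfies $\E[\Phi_\tau]\le3B+85V+Z/5-2\,\E[B_{\tau+1}]$.
\end{lemma}

Next, a neighbourhood of $u^*$ has prior mass at least $e^{-M}$, and cuts can harm it essentially only through their noise. This bounds the potential from below.

\begin{lemma}\label{lem:useful}
\cutgrad{} satisfies
\[
\E\sum_{t\le\tau:\,I_t=0}\err(x_t)\le\E[\Phi_\tau+B_{\tau+1}]+Z+(S+\rho K)GDe^{-b}.
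\]
\end{lemma}

Together the two lemmas control both the error and, through \eqref{eq:abort}, the probability of aborting.

\begin{theorem}\label{thm:core}
For all inputs and every $p\in(1,2]$, \cutgrad{} satisfies
\[
\E\Big[B_{\tau+1}+\sum_{t\le\tau:\,I_t=0}\err(x_t)\Big]
\le3B+170\,\sigma DS^{1/p}+\frac{3\rho K\sigma D}{n^{1-1/p}}+(S+\rho K)GDe^{-b}.
\]
\end{theorem}

For $p=2$, $K=\Theta(M)$ and $n=\Theta(S/K)$, the third term is $O(M\sigma D)$. The noise in all cuts together thus costs as much as the noise in $O(M)$ ordinary rounds. Tuning the inputs gives \eqref{eq:main}.

\begin{corollary}\label{cor:tuned}
Let $p=2$ and $0<\epsilon\le GD$. With inputs that depend on $\sigma$, $G$, $D$, $d$ and $\epsilon$, \cutgrad{} makes
\[
O\Big(\frac{\sigma^2D^2}{\epsilon^2}+d\Big(1+\frac{\sigma D}{\epsilon}\Big)\ln\frac{2GD}{\epsilon}\Big)
\]
queries, and returns a point of error at most $\epsilon$ with probability at least $2/3$.
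\end{corollary}

In OCO every query incurs a loss, including the queries spent on cuts. Smaller batches are then preferable.

\begin{corollary}\label{cor:regret}
Let $p=2$ and $T\ge2$. Given $G$ and $T$, but not $\sigma$, the inputs of \cutgrad{} can be chosen such that the sum of the errors of its first $T$ queries has expectation $O(\sigma D\sqrt T+GDd^2\ln^5T)$. Here all queries after an abort are made at $0$.
\end{corollary}

\subsection{Lipschitz Adaptive \cutgrad{}}

The initial scale $B$ poses the same dilemma as in \citet{MKvE19}. A large value shows up in Theorem~\ref{thm:core}, and a small value makes the algorithm abort. Restarting does not help here, because cuts made at a negligible scale still use up queries. Instead, we tie $B$ to the gradient at the origin. An abort then shows that this gradient is small compared with the final scale, so the origin is itself a good answer.

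\begin{algorithm}[htb]
\caption{\cutgradL{}}\label{alg:free}
\begin{algorithmic}[1]
\REQUIRE Number of queries $T$; integer precision $b\ge0$, by default $b=\lfloor(T/d^2)^{1/5}\rfloor$.
\STATE If $b=0$ or $T<416\,db^2$, return $0$.
\STATE Set $S=\lfloor T/4\rfloor$, \ $K=52\,db^2$ \ and \ $n=\lfloor S/K\rfloor$.
\STATE Let $\hat a$ be the average of $S$ queries at $0$. If $\hat a=0$, return $0$.
\STATE Run \cutgrad{} with $B=e^{-b}SD\|\hat a\|$. Return its output, or $0$ if it aborts.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
\cutgradL{} makes at most $T$ queries. If $b\ge1$ and $T\ge416\,db^2$, then for every $p\in(1,2]$ its output $\hat x$ satisfies
\[
\E[\err(\hat x)]=O\Big(\frac{\sigma D}{T^{1-1/p}}\Big(1+\frac{d\,b^{5/2}}{\sqrt T}\Big)+GD\,2^{-b}\Big).
\]
With the default precision, $\E[\err(\hat x)]$ is bounded by \eqref{eq:free} for all $T$.
\end{theorem}

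The algorithm does not depend on $G$, $\sigma$ or $p$. Its queries are unchanged when all gradients are multiplied by a positive constant. For $G\ge\sigma$, the rate $\sigma D/T^{1-1/p}$ cannot be improved even in one dimension \citep{NY83}. By \eqref{eq:free}, it is attained as soon as $T\ge d^2\log_2^5(GT/\sigma)$.

\section{A Lower Bound Through a Hidden Valley}\label{sec:lower}

We now show that no algorithm can do with a burn-in of $\tilde O(d)$ queries. We take $\U$ to be the unit ball, and we even allow the learner to query and output arbitrary points of $\R^d$. The proofs can be found in Appendix~\ref{app:lower}.

\subsection{The Hard Instances}

Split $x=(y,z)\in\R^k\times\R^r$ with $k+r=d$. Our function has a narrow valley around the subspace $\Lambda z=Ay$, where $A$ is a random matrix and $\Lambda$ is a scalar. At the bottom of the valley lies a chain of $m$ affine pieces, which must be discovered one by one. Each new piece requires a move of $y$ in a new direction.

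With exact gradients, about $d$ queries would reveal all rows of $A$, after which the learner could follow the valley for free. Our noise almost always erases the $y$-part of the gradient on the walls of the valley. The learner must then find the right $z$ anew after every move, at a cost of $\tilde\Omega(d)$ queries each time.

To define the instances, let $T\ge d$ and $L=\ln(3d)$, and let $m$ be the smallest even integer with $m\ge16TL/d$. Set
\[
\alpha=\frac1{16\sqrt m},\quad
\gamma=\frac{\alpha}{4m},\quad
\delta=\frac{\gamma}{4\sqrt m},\quad
k=\Big\lceil\frac{8L}{\delta^2}\Big\rceil,\quad
\theta=\frac d{32T},\quad
\kappa=\frac{\sigma}{50m}\sqrt{\frac\theta{2k}}.
\]
Then $k=\lceil2^{19}m^4L\rceil$. We assume that $T\le c\,(d/L)^{5/4}$ for a sufficiently small universal $c\in(0,1)$, so that $k\le d/2$. Put $r=d-k$ and $\Lambda=\sqrt{2kr}$.

Draw the rows $A_1,\dots,A_r$ of $A$ independently from the standard Gaussian distribution on $\R^k$ conditioned on $\|A_i\|^2\le2k$. Independently, draw $v_1,\dots,v_m$ uniformly from $\{\pm1/\sqrt k\}^k$. Let $f$ be $\kappa$ times the maximum of the following convex \emph{pieces}:
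\begin{align*}
\text{walls:}&\quad 50m\,s\,(\Lambda z_i-\ip{A_i}{y})-\alpha &&(i\le r,\ s=\pm1),\\
\text{rim:}&\quad 2\|x\|-1,\\
\text{chain:}&\quad \ip{v_j}{y}-j\gamma &&(j\le m).
\end{align*}
The \emph{active} piece at $x$ is the first maximizer in a fixed order. The oracle returns $\kappa$ times its gradient (with gradient $0$ for the rim at $x=0$), except for one modification. Each query $t$ comes with an independent coin $J_t\in\{0,1\}$ of mean $\theta$, and if the active piece is a wall, then the $y$-part of the gradient is multiplied by $J_t/\theta$.

This oracle is unbiased, and its variance is at most $(50m\kappa)^2\,2k/\theta=\sigma^2$. Its mean has norm at most $50m\kappa\sqrt{2k(r+1)}\le\sigma\sqrt d$.

\subsection{The Cost of Following the Valley}

Fix a learner that makes $T$ queries $x_t=(y_t,z_t)$. We say that it \emph{follows the valley} if every chain piece $j$ is active at some query, and the first such times $t_j$ satisfy the following two conditions for all even $j$:
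\begin{enumerate}
\item[(a)] $y_{t_j}$ is at distance at least $\gamma/2$ from the span of $\{y_{t_i}:i<j,\ i\text{ even}\}$;
\item[(b)] $|\Lambda z_{t_j,i}-\ip{A_i}{y_{t_j}}|\le2\gamma/25$ for all $i\le r$.
\end{enumerate}
A successful learner has to follow the valley:

\begin{lemma}\label{lem:chain}
With probability at least $7/8$, the learner follows the valley or its output has error at least $\kappa\alpha/2$.
\end{lemma}

But $T$ queries reveal too little about $A$ to do so:

\begin{lemma}\label{lem:count}
The learner follows the valley with probability at most $1/4$.
\end{lemma}

Since $\kappa\alpha=\Theta(\sigma/m^4)$, we arrive at the lower bound.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\sigma>0$ and $d\le T\le c\,(d/\ln(3d))^{5/4}$. For every randomized learner that makes $T$ queries, there is an instance on the unit ball, with $p=2$ and $G=\sigma\sqrt d$, on which its output $\hat x$ satisfies
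\[
\err(\hat x)\ge c\,\sigma\Big(\frac{d}{T\ln(3d)}\Big)^4
\]
with probability at least $5/8$.
\end{theorem}

For example, take $\epsilon=\sigma/\sqrt d$. Then $\sigma^2D^2/\epsilon^2+d=O(d)$ and $GD/\epsilon=O(d)$, but $\Omega(d^{9/8}/\ln d)$ queries are necessary. More generally, the lower bound is of larger order than $\sigma D/\sqrt T$ whenever $T=o((d/\ln d)^{8/7})$.

\section{Conclusion}\label{sec:conclusion}

In stochastic convex optimization, the Lipschitz constant and the dimension can both be confined to a burn-in period, whose length depends on the Lipschitz constant only polylogarithmically. After this period a single untuned method has the optimal rate, which is determined by the noise and the diameter alone. The burn-in is polynomially longer than the $\tilde O(d)$ queries that suffice without noise.

Our bounds do not match during the burn-in. Up to logarithms, the term that accompanies $\sigma D/\sqrt T$ is at most $\sigma D\,d/T$, and in the range of Theorem~\ref{thm:lower} it is at least $\sigma D(d/T)^4$. \cutgrad{} uses convexity only through the subgradient inequality at near-optimal comparators, so there may be room for a form of acceleration.

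We have also counted queries only. The means and widths in Algorithm~\ref{alg:cutgrad} are integrals against log-concave distributions, which can be approximated by sampling \citep{LV07}, but we have not analysed the effect of such approximations. Finally, it would be interesting to combine our guarantee with the automatic fast rates that \metagrad{} obtains under curvature and Bernstein conditions.

\appendix

\section{Proofs of Section \ref{sec:upper}}\label{app:upper}

We use two standard facts about log-concave distributions.
\begin{enumerate}
\item[(F1)] If $u$ has a density proportional to $e^{-\mu\|u\|^2/2}$ times a log-concave function, then the variance of $\ip vu$ is at most $\|v\|^2/\mu$ \citep{BL76}.
\item[(F2)] If $u$ has a log-concave density with mean $x$, and $v\ne0$, then $X=\ip v{u-x}$ has a log-concave tail function $s\mapsto\Prob(X>s)$, and $\Prob(X>0)\ge1/e$. These results are due to Pr\'ekopa and Gr\"unbaum; see \citet[Section~5]{LV07}.
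\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
We may assume $v\ne0$. Write $w=w(v)$. The function $s\mapsto\ln\E e^{sX}$ and its derivative vanish at $0$. Its second derivative is the variance of $X$ under a tilt of $P$, which is at most $D^2\|v\|^2/M$ by (F1). Together with $w^2\le\E X^2$ and $|X|\le D\|v\|$, this proves (i).

Since $X$ is centred, $\E X_+=w/2$. By (F2), the conditional mean $\mu=\E[X\mid X>0]$ is therefore at most $ew/2$. The function $s\mapsto\ln\Prob(X>s\mid X>0)+s/\mu$ is concave and vanishes at $0$. So the difference $\Prob(X>s\mid X>0)-e^{-s/\mu}$ is non-negative up to some point $s_0$ and non-positive afterwards. Its integral over $[0,\infty)$ is zero. Let $\varphi$ be convex and differentiable. Integrating the difference against $\varphi'(s)-\varphi'(s_0)$ shows that
\begin{equation}\label{eq:order}
\E[\varphi(X)\mid X>0]\le\E[\varphi(Y)],\qquad\text{where $Y$ is exponential with mean $\mu$.}
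\end{equation}
The same argument applies to $-X$. Taking $\varphi(s)=s^j$ gives $\E|X|^j\le j!\,(ew/2)^j$. For $w\le1/3$ it follows that
\[
\E e^X\le1+\sum_{j\ge2}(ew/2)^j\le1+4w^2,
\]
which proves (ii). Taking $\varphi(s)=e^{-s}$ in \eqref{eq:order} gives
\[
\E e^{-X_+}\le1-\Prob(X>0)\frac{\mu}{1+\mu}=1-\frac{w/2}{1+\mu}\le1-\frac{w}{2+ew}.
\]
For $w\ge1$ this is at most $4/5$, which proves (iii).
\end{proof}

In the next three proofs, all sums range over rounds $t\le\tau$, and $a_t=a(x_t)$. The event $\{t\le\tau\}$ is determined before round $t$. All quantities are integrable, because the number of queries is bounded and the gradients are integrable. Each $H_t$ is concave, so Lemma~\ref{lem:width} applies to every $P_t$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\lambda_t=1/\eta_t=B_t/M$, $s_t=D\|g_t-g_t'\|$ and $h_t(s)=\sqrt{B_t^2+s^2}-B_t$. The function $h_t$ is convex and increasing on $[0,\infty)$. From $h_t(s)=s^2/(\sqrt{B_t^2+s^2}+B_t)$ we get
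\begin{equation}\label{eq:huber}
\min\{s,\,s^2/B_t\}\le(1+\sqrt2)h_t(s)\le\tfrac52h_t(s).
\end{equation}
Define
\[
\Delta=\E\sum h_t(s_t),\qquad Q=\E\sum I_t\lambda_t=\E\sum q_t\lambda_t,\qquad \bar B=\E[B_{\tau+1}].
\]
The update of the scale gives
\begin{equation}\label{eq:scale}
\bar B=B+\Delta+Q/25.
\end{equation}
Moreover $B_t^2\ge\sum_{i<t}s_i^2$, and $\sqrt{\beta^2+s^2}-\beta$ is non-increasing in $\beta$. Hence $h_t(s_t)\le(\sum_{i\le t}s_i^2)^{1/2}-(\sum_{i<t}s_i^2)^{1/2}$, and so $\Delta\le V$.

By Jensen's inequality, $\eta^{-1}\ln\E_\pi e^{\eta H_t}$ is non-decreasing in $\eta$. As $\eta_{t+1}\le\eta_t$, we obtain
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}\le\lambda_t\ln\E_{P_t}e^{\eta_t(H_t-H_{t-1})},\qquad\Phi_0=0.
\end{equation}
Call round $t$ \emph{steep} if $\rho\,w_t(a_t)\ge2\lambda_t$, and \emph{flat} otherwise. This is determined before the round.

\emph{Tilts.} If $I_t=0$, then $q_t<1$, so $w_t(2\eta_tg_t')<2/\sqrt{80}<1/3$. Write $g_t=g_t'+(g_t-g_t')$ and apply the Cauchy--Schwarz inequality in \eqref{eq:step}. Parts (ii) and (i) of Lemma~\ref{lem:width}, followed by \eqref{eq:huber}, give
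\begin{align}
\Phi_t-\Phi_{t-1}
&\le\frac{\lambda_t}2\ln\E_{P_t}e^{2\eta_t\ip{g_t'}{x_t-u}}+\frac{\lambda_t}2\ln\E_{P_t}e^{2\eta_t\ip{g_t-g_t'}{x_t-u}}\notag\\
&\le8\lambda_t\eta_t^2w_t(g_t')^2+\min\{s_t^2/B_t,\,s_t\}
\;\le\;\frac{q_t\lambda_t}{10}+\frac52h_t(s_t).\label{eq:tilt}
\end{align}

\emph{Cuts.} If $I_t=1$, then $H_t\le H_{t-1}$, so $\Phi_t\le\Phi_{t-1}$. We claim that in a steep round we even have
\begin{equation}\label{eq:cut}
\Phi_t-\Phi_{t-1}\le-\frac{\lambda_t}5+\frac{\rho D\|\bar g_t-a_t\|}5.
\end{equation}
If $\rho D\|\bar g_t-a_t\|\ge\lambda_t$, then the right-hand side is non-negative and there is nothing to prove. Otherwise $\rho\,w_t(\bar g_t)\ge\rho\,w_t(a_t)-\rho D\|\bar g_t-a_t\|\ge\lambda_t$. Then \eqref{eq:cut} follows from \eqref{eq:step} and Lemma~\ref{lem:width}(iii) with $v=\rho\eta_t\bar g_t$.

\emph{Cuts in flat rounds.} Let $s_t'=D\|g_t'-a_t\|$. In a flat round, Lemma~\ref{lem:width}(i) gives $w_t(g_t')^2\le8\lambda_t^2/\rho^2+2s_t'^2/M$. By the choice of $\rho$,
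\[
q_t\lambda_t\le\min\Big\{\lambda_t,\ \frac{B_t}{S}+\frac{160\,s_t'^2}{B_t}\Big\}
\le\frac{B_t}S+160\min\Big\{B_t,\frac{s_t'^2}{B_t}\Big\}
\le\frac{B_t}S+400\,h_t(s_t').
\]
The last step uses $\min\{B_t,s^2/B_t\}\le s$ and \eqref{eq:huber}. Given the past and $g_t'$, the vector $g_t'-g_t$ has mean $g_t'-a_t$. So Jensen's inequality gives $\E\sum h_t(s_t')\le\Delta$. Since also $\sum B_t\le SB_{\tau+1}$, we find
\begin{equation}\label{eq:flat}
\E\sum_{\text{flat }t}I_t\lambda_t=\E\sum_{\text{flat }t}q_t\lambda_t\le\bar B+400\Delta.
\end{equation}

\emph{Summing up.} By \eqref{eq:flat}, the steep rounds contribute at least $Q-\bar B-400\Delta$ to $Q$. Summing \eqref{eq:tilt} and \eqref{eq:cut}, and then substituting $Q=25(\bar B-B-\Delta)$ from \eqref{eq:scale}, yields
\[
\E[\Phi_\tau]\le\frac Q{10}+\frac52\Delta-\frac{Q-\bar B-400\Delta}5+\frac Z5
=\frac52B+85\Delta+\frac Z5-\frac{23}{10}\bar B.
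\]
The lemma follows because $\Delta\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:useful}]
Let $\U_0=u^*+e^{-b}(\U-u^*)\subseteq\U$ and $\epsilon_0=GDe^{-b}$. On $\U$ we have $\|u\|\le D$, so the density of $\pi$ varies by a factor of at most $e^{M/2}$. Hence $\pi(\U_0)\ge e^{-M/2}e^{-db}=e^{-M}$. Let $\pi_0$ be $\pi$ conditioned on $\U_0$, and let $u_0\in\U_0$ be its mean, which is not random. Restricting the integral in $\Phi_\tau$ to $\U_0$ and applying Jensen's inequality gives
\[
\Phi_\tau\ge-B_{\tau+1}+\E_{\pi_0}[H_\tau(u)].
\]
Every $u\in\U_0$ has $\err(u)\le\epsilon_0$, so by convexity $\ip{a_t}{x_t-u}\ge\err(x_t)-\epsilon_0$. In particular, $(\ip{\bar g_t}{u-x_t})_+\le\epsilon_0+D\|\bar g_t-a_t\|$. Therefore
\[
\E_{\pi_0}[H_\tau(u)]\ge\sum_{I_t=0}\big(\err(x_t)-\epsilon_0+\ip{g_t-a_t}{x_t-u_0}\big)-\rho\sum_{I_t=1}\big(\epsilon_0+D\|\bar g_t-a_t\|\big).
\]
Given the past, $I_t$ is independent of $g_t$. Thus the terms $(1-I_t)\ip{g_t-a_t}{x_t-u_0}$ have mean zero. There are at most $S$ tilts and at most $K$ cuts, so taking expectations completes the proof.
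\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Lemmas~\ref{lem:small} and~\ref{lem:useful}, the left-hand side is at most
\[
3B+85V+\tfrac65Z+(S+\rho K)GDe^{-b}.
\]
Since $p\le2$, Jensen's inequality gives
\[
V\le D\Big(\E\sum\|g_t-g_t'\|^p\Big)^{1/p}\le2\sigma DS^{1/p}.
\]
Next, let $\xi_1,\dots,\xi_n$ be independent centred vectors with $\E\|\xi_i\|^p\le\sigma^p$. Symmetrizing with independent random signs $\varepsilon_i$ gives
\begin{equation}\label{eq:batch}
\E\Big\|\frac1n\sum_i\xi_i\Big\|\le\frac2n\,\E\Big\|\sum_i\varepsilon_i\xi_i\Big\|
\le\frac2n\,\E\sqrt{\sum_i\|\xi_i\|^2}\le\frac{2\sigma}{n^{1-1/p}}.
\end{equation}
Each batch is drawn after the decision to cut, and there are at most $K$ cuts. Hence $Z\le2\rho K\sigma D/n^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
For sufficiently large universal constants $C_1$ and $C_2$, choose
\[
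b=\Big\lceil\ln\frac{C_1GD}\epsilon\Big\rceil,\qquad
S=\Big\lceil C_2\Big(\frac{\sigma^2D^2}{\epsilon^2}+M\frac{\sigma D}\epsilon+M\Big)\Big\rceil,
\]
together with $K=104M$, $n=\lfloor S/K\rfloor$ and $B=\epsilon S/40$. Then $K\le S/2$ and $n\ge S/(2K)$, and the algorithm makes at most $3S$ queries.

The last three terms in Theorem~\ref{thm:core} are $O(\sigma D\sqrt S)$, $O(M\sigma D)$ and $O(SGDe^{-b})$. By the choice of $C_1$ and $C_2$, each is at most $B/3$. So the whole bound is at most $4B$. By \eqref{eq:abort} and Markov's inequality, the algorithm aborts with probability at most $4e^{-4}$. Also by Markov's inequality, $\sum_{I_t=0}\err(x_t)$ exceeds $\epsilon S/2$ with probability at most $1/5$.

With probability at least $4/5-4e^{-4}>2/3$, neither event occurs. There are then at least $S/2$ tilts, and by convexity the output has error at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
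We may assume $G>0$. Choose $S=T$, $b=\lceil\ln T\rceil$, $K=26Mb$, $n=K^2/M$ and $B=GD$. A tilt makes two queries and a cut makes $n+2$, and every query has error between $0$ and $GD$. By \eqref{eq:abort}, the queries after an abort cost at most $TGD\le B_{\tau+1}$ in total. So the sum of the errors of the first $T$ queries is at most
\[
2\sum_{t\le\tau:\,I_t=0}\err(x_t)+B_{\tau+1}+K(n+2)GD.
\]
Now apply Theorem~\ref{thm:core}, noting that $\rho K/\sqrt n=\sqrt{640\,T}$, $(S+\rho K)e^{-b}=O(K)$ and $Kn=O(d^2b^5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The number of queries is at most $S+2S+Kn\le T$. Suppose that $b\ge1$ and $T\ge416\,db^2$, so that $K\le S/2$ and $n\ge S/(2K)$.

If \cutgrad{} runs without aborting, then it makes at least $S/2$ tilts, and $\err(\hat x)\le\frac2S\sum_{I_t=0}\err(x_t)$. In all other cases $\hat x=0$, and convexity gives
\[
\err(0)\le D\|a(0)\|\le D\|\hat a\|+D\|\hat a-a(0)\|.
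\]
The first term vanishes if $\hat a=0$. If \cutgrad{} aborts, then \eqref{eq:abort} with $K=26Mb$ gives $B_{\tau+1}\ge Be^b=SD\|\hat a\|$, so the first term is at most $B_{\tau+1}/S$.

We apply Theorem~\ref{thm:core} conditionally on $\hat a$, and use \eqref{eq:batch} for $\hat a-a(0)$. This gives
\[
\E[\err(\hat x)]=O\Big(\frac{\E[B]}S+\frac{\sigma D}{S^{1-1/p}}+\frac{\rho K}S\cdot\frac{\sigma D}{n^{1-1/p}}+\Big(1+\frac{\rho K}S\Big)GDe^{-b}\Big).
\]
By \eqref{eq:batch} again, $\E[B]/S\le GDe^{-b}+2\sigma D/S^{1-1/p}$. Next, $\rho K/S=O(K/\sqrt{SM})$ and $(S/n)^{1-1/p}\le\sqrt{2K}$. So the third term is
\[
O\Big(\frac{\sigma D}{S^{1-1/p}}\cdot\frac{K^{3/2}}{\sqrt{SM}}\Big)=O\Big(\frac{\sigma D}{S^{1-1/p}}\cdot\frac{d\,b^{5/2}}{\sqrt S}\Big).
\]
Finally $K/\sqrt{SM}\le\sqrt{K/M}=\sqrt{26b}$, so the last term is $O(GD2^{-b})$. This proves the first claim.

The default precision satisfies $d\,b^{5/2}\le\sqrt T$. If $b\ge8$, then also $T\ge d^2b^5\ge416\,db^2$, and \eqref{eq:free} follows from the first claim. If $b<8$, then \eqref{eq:free} follows from the trivial bound $\err(\hat x)\le GD$.
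\end{proof}

\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

Throughout, we condition on the internal randomness of the learner, and we write $x_{T+1}$ for its output. The assumptions imply that $T\le d^2$, $m<k\le d/2$ and $r\ge d/2$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Condition on $A$ and on the coins $J_t$. For $j\le m$, let \emph{run $j$} be the run of the learner on the instance from which the chain pieces $j,\dots,m$ have been deleted. It does not depend on $v_j,\dots,v_m$. For each chain piece that is ever active in run $j$, take the $y$-part of the first query at which this happens, and let $Y_j$ be the span of these vectors. Let the list $\mathcal L_j$ consist of
\begin{itemize}
\item the $y$-parts of those of the $T+1$ points of run $j$ that lie in the unit ball,
\item an orthonormal basis of $Y_j$, and
\item the vectors $v_1,\dots,v_{j-1}$.
\end{itemize}
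These vectors have norm at most $1$ and are independent of $v_j,\dots,v_m$. Consider the event
\begin{equation}\label{eq:good}
|\ip{v_i}{y}|\le\delta\qquad\text{for all $j\le i\le m$ and all $y\in\mathcal L_j$.}
\end{equation}
It involves at most $m^2(T+1+2m)\le4d^4$ inequalities. By Hoeffding's inequality, each fails with probability at most $2e^{-k\delta^2/2}\le2(3d)^{-4}$. So \eqref{eq:good} has probability at least $1-8/81>7/8$. We assume from now on that it holds.

\emph{The minimum.} Let $y^\circ=-\frac1{8\sqrt m}\sum_jv_j$ and $z^\circ=Ay^\circ/\Lambda$. By \eqref{eq:good} and $m\delta\le1/2$, we have $\|y^\circ\|^2\le1/32$ and $\ip{v_j}{y^\circ}\le-\alpha$ for all $j$. The squared Frobenius norm of $A$ is at most $\Lambda^2$, so $\|z^\circ\|\le\|y^\circ\|$. Thus $(y^\circ,z^\circ)$ has norm at most $1/4$, and all pieces are at most $-\alpha$ at this point. Hence $f(u^*)\le-\kappa\alpha$.

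\emph{The order of discovery.} In the true run, let $t_j$ be the first $t\le T$ at which a chain piece of index at least $j$ is active, with $t_j=\infty$ if there is none. The true run and run $j$ have the same points $x_t$ for all $t\le\min\{t_j,T+1\}$.

Outside the unit ball the rim exceeds $\|x\|$, and hence exceeds every chain piece. So if $t_j$ is finite, then $y_{t_j}\in\mathcal L_j$. By \eqref{eq:good} and $2\delta<\gamma$, piece $j$ is then strictly larger than all later chain pieces at $x_{t_j}$. It is therefore the active one. It follows that the finite $t_j$ are strictly increasing, and that $t_j$ is the first time at which piece $j$ is active.

\emph{The case $t_m=\infty$.} The output is then also the output of run $m$. If it lies outside the unit ball, then $f(x_{T+1})>0$. Otherwise $y_{T+1}\in\mathcal L_m$, and piece $m$ shows that $f(x_{T+1})\ge-\kappa(\delta+m\gamma)\ge-\kappa\alpha/2$. In both cases the error is at least $\kappa\alpha/2$.

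\emph{The case $t_m<\infty$.} We verify that the learner follows the valley. At $x_{t_j}$, every wall is at most piece $j$, whose value is at most $\delta-j\gamma<0$. Hence $|\Lambda z_{t_j,i}-\ip{A_i}{y_{t_j}}|\le\alpha/(50m)=2\gamma/25$, which is condition (b).

For condition (a), let $j\ge2$. At $x_{t_j}$, piece $j-1$ is at most piece $j$, so
\[
\ip{v_{j-1}}{y_{t_j}}\le\delta-\gamma\le-3\gamma/4.
\]
By \eqref{eq:good}, the projection of $v_{j-1}$ onto $Y_{j-1}$ has norm at most $\sqrt m\,\delta=\gamma/4$. Since $\|y_{t_j}\|\le1$ and $\|v_{j-1}\|=1$, the distance from $y_{t_j}$ to $Y_{j-1}$ is at least $\gamma/2$. Finally, the true run agrees with run $j-1$ before time $t_{j-1}$, so $Y_{j-1}$ is the span of $y_{t_1},\dots,y_{t_{j-2}}$. This gives condition (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We have $\E\sum_{t\le T}J_t=d/32$. By Markov's inequality, $\sum_{t\le T}J_t\le d/4$ with probability at least $7/8$. Condition on such coins and on $v_1,\dots,v_m$, so that only $A$ is random.

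There are $2r+1+m\le3d$ pieces. Hence there are at most $e^{TL}$ sequences $\ell=(\ell_1,\dots,\ell_T)$ of labels of pieces. Fix such a sequence in which every chain piece occurs, and let $t_j$ be the first occurrence of piece $j$. Let $R$ be the set of rows $i$ for which some $\ell_t$ with $J_t=1$ is a wall of row $i$. This set is determined by $\ell$ and the coins, and at least $r-d/4\ge d/4$ rows lie outside it.

Consider the simulated run in which query $t$ is answered as if $\ell_t$ were active. Its answers, and hence its queries, depend on $A$ only through the rows in $R$. Let $E_\ell$ be the event that the simulated queries satisfy conditions (a) and (b). If the learner follows the valley, then $E_\ell$ occurs for the true sequence of active pieces, because for that sequence the simulated and true runs coincide. So it suffices to bound $\sum_\ell\Prob(E_\ell)$.

Condition on the rows in $R$. This fixes the simulated queries, and we may assume that they satisfy (a). Take $i\notin R$, and suppose for the moment that $A_i$ is an unconditioned standard Gaussian vector. Reveal $\ip{A_i}{y_{t_j}}$ for $j=2,4,\dots,m$ in turn. By (a), each of these is, given the previous ones, Gaussian with standard deviation at least $\gamma/2$. It therefore falls in the interval required by (b) with probability at most
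\[
\frac{4\gamma/25}{\sqrt{2\pi}\,\gamma/2}<e^{-2}.
\]
Conditioning on $\|A_i\|^2\le2k$ at most doubles probabilities, by Markov's inequality. So row $i$ satisfies all its $m/2$ constraints with probability at most $2e^{-m}\le e^{-m/2}$. The rows are independent, and hence
\[
\Prob(E_\ell)\le e^{-md/8}\le e^{-2TL}.
\]
Summing over $\ell$ gives at most $e^{-TL}\le1/8$. Adding the probability $1/8$ for the coins completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:chain} and~\ref{lem:count}, the error is at least $\kappa\alpha/2$ with probability at least $5/8$, taken over the instance, the coins and the learner. By averaging, the same holds for some fixed choice of $A$ and $v_1,\dots,v_m$. Every such choice gives a valid instance with $p=2$ and $G=\sigma\sqrt d$. Finally, $m=\Theta(TL/d)$, $\theta=\Theta(L/m)$ and $k=\Theta(m^4L)$. Therefore $\kappa=\Theta(\sigma m^{-7/2})$ and
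\[
\frac{\kappa\alpha}2=\Theta\Big(\frac\sigma{m^4}\Big)=\Theta\Big(\sigma\Big(\frac d{TL}\Big)^4\Big).\qedhere
\]
\end{proof}

\end{document}
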